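# Meta-Audit: The Exact Price of a Suboptimal Environment in Two-Stage Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage online learning, a meta-learner picks one of $K$ contextual bandit environments before seeing its context. Existing gap-dependent guarantees rest on regret bounds for the agents acting in these environments. We ask what a suboptimal environment must cost when rewards depend on the context in an arbitrary measurable way, so that no such bound exists. We show that the cost is $(\kappa+o(1))\log T$, identify $\kappa$, and construct one horizon-free strategy that attains it on all instances at once. For nonatomic contexts, $\kappa$ is determined by a game played separately at each context, and it is bounded on both sides through the decision-estimation coefficient. A minimax complexity thus governs an instance-optimal constant. For finitely many actions, we compute the small-gap limit of the price. It shows that a context with no effect on the rewards can multiply the price by a factor proportional to the number of actions.

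## 1 Introduction

This paper concerns the two-stage problem of Arsenyan and Dalalyan (2026). A meta-learner repeatedly picks one of $K$ environments. Only then is a context drawn, an action chosen, and a reward received. The value of an environment is the mean reward of its best policy. The regret comes from visits to environments of inferior value and from inferior actions.

Their method, Meta-Frieren, converts a known regret bound for each agent into an upper confidence bound on the value. A suboptimal environment is therefore charged for the complexity of a model of its rewards, such as the size of a function class or an information gain. We ask how much of this charge is intrinsic. *What is the exact price of a suboptimal environment when nothing is known about how rewards depend on contexts?*

It is not evident that this price is logarithmic in the horizon. Take two actions and uniform contexts on $[0,1]$. In a first environment, both actions have mean $1/2$. In a second, the interval is cut into $N$ cells, and in each cell a fair coin decides which action has mean $1$ and which has mean $0$. The values are $1/2$ and $1$. Yet, averaged over the coins, the data have the same law until some cell is visited twice. As $N$ is arbitrary, there is no nontrivial upper confidence bound on the value, and no agent has a uniform sublinear regret bound.

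We first show that an exact price nevertheless exists. Every consistent strategy loses at least $(\kappa_i-o(1))\log T$ in a suboptimal environment $i$. A single strategy, called Meta-Audit, loses $(\kappa_i+o(1))\log T$. It allows arbitrary context distributions, continuous actions, and ties between optimal environments. It uses no regret bound and leaves all but $O(\log^2T)$ rounds to the agents.

We then compute the price. For nonatomic contexts, the infinite-dimensional program defining $\kappa_i$ splits into one game per context. This game is a nonlinear form of the decision-estimation coefficient (DEC) of Foster et al. (2021). The price is essentially the scale at which the averaged DEC falls below the gap $\Delta_i$.

Finally, we specialize to $M$ unstructured actions. The price is then at most $(M+8)/(2\Delta_i)$, whatever the context space. For nonatomic contexts and small gaps, we determine its leading constant. Actions that are far from optimal contribute to this constant, which does not happen without contexts.

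Our guarantees are asymptotic and, in view of the example above, cannot be uniform over instances. We make no claim of computational efficiency.

Section 2 reviews earlier work. Section 3 defines the price and states the lower bound. Section 4 presents Meta-Audit and its guarantee. Section 5 evaluates the price. The remaining proofs are in the appendices.

**Notation.** We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}(u,v)$ for its Bernoulli version. For a distribution $\nu$ on actions and functions $g,h$ of the action,
$$g^\star:=\max_x g(x),\qquad \nu(g):=\int g\,\mathrm d\nu,\qquad \mathrm{kl}_\nu(g,h):=\int \mathrm{kl}(g(x),h(x))\,\nu(\mathrm dx).$$
Asymptotic notation refers to a fixed instance. When a single environment is discussed, we drop its index and let $C$ be a generic context.

## 2 Related Work

Gap-dependent bounds for combining bandit algorithms were obtained by Cutkosky et al. (2020), Arora et al. (2021), and Arsenyan and Dalalyan (2026). They assume regret guarantees for the agents and do not identify an optimal constant.

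Optimal constants originate with Lai and Robbins (1985) and Graves and Lai (1997), and our lower bound adapts their change of measure. With finitely many contexts, our problem is a two-step tabular decision process. That case is covered by the lower bound of Tirinzoni et al. (2021) and the algorithm of Dong and Ma (2023), whose general theory requires finitely many decisions and a unique optimal one. Wagenmaker and Foster (2023) study when the Graves–Lai rate is reached in finite time. Our pattern of estimating, testing and committing comes from Lattimore and Szepesvári (2017) and Dong and Ma (2023). In nonparametric models, a simultaneously optimal strategy need not exist; see the counterexample in arXiv:2612.15875, Appendix C.

Our tests combine a dual formula in the style of Honda and Takemura (2010) with the reverse information projection (Grünwald et al., 2024). Betting on the value of a given policy is studied by Waudby-Smith et al. (2024) and Wang (2026). Here all policies must be refuted together, and the sampling design is optimized. Removing a duality gap by Lyapunov's theorem is a classical device (Aumann and Perles, 1965).

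The DEC, inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), and the log-determinant design (Foster et al., 2020) were developed for worst-case regret. To our knowledge, their role in the exact price of a contextual environment is new, as is the attainment of that price for arbitrary measurable rewards.

## 3 A Two-Stage Problem Without Regret Bounds

Each index $i\in[K]$ has the context space $\mathfrak C_i=\mathbb R^{d_i}$, with $d_i\geqslant1$, and a compact metric action space $\mathfrak X_i$. A *profile* is the mean reward at one context, viewed as a function of the action.

**Assumption (G).** The profiles of index $i$ belong to a known convex set $\mathcal G_i$ of continuous functions $\mathfrak X_i\to[0,1]$, which is compact for the uniform norm.

The basic example is $\mathcal G_i=[0,1]^M$ for $M$ actions. One may also take the $[0,1]$-valued members of a finite-dimensional affine space of continuous functions, of a Lipschitz ball, or of a closed ball in the RKHS of a continuous kernel.

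An *environment* is a pair $(P_i,f_i)$. Here $P_i$ is any distribution on $\mathfrak C_i$, and $c\mapsto f_{i,c}$ is any Borel map into $\mathcal G_i$. Its value is $\mu_i:=\int f_{i,c}^\star\,P_i(\mathrm dc)$. An *instance* is a list of $K$ unknown environments.

> At each round $t=1,2,\ldots$:
> 1. An index $I_t$ is selected on the basis of the past.
> 2. A fresh context $C_t\sim P_{I_t}$ is revealed.
> 3. An action $X_t\in\mathfrak X_{I_t}$ is chosen.
> 4. A Bernoulli reward $R_t$ with mean $f_{I_t,C_t}(X_t)$ is revealed.

The upper bounds extend to rewards in $[0,1]$ by replacing each reward with a Bernoulli variable of that mean.

**Regret definition.** Let $\mu^\star:=\max_i\mu_i$ and $\Delta_i:=\mu^\star-\mu_i$. Let $\mathcal I^\star$ be the set of optimal indices, and $N_i(T)$ the number of visits to $i$. The loss incurred at $i$ is
$$\mathcal L_i(T):=\Delta_iN_i(T)+\sum_{t\leqslant T:\,I_t=i}\big(f^\star_{i,C_t}-f_{i,C_t}(X_t)\big).$$
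The sum $\mathcal R(T):=\sum_i\mathcal L_i(T)$ is the regret of Arsenyan and Dalalyan (2026). Each round contributes a number in $[0,2]$.

A strategy is *consistent* if $\mathbb E N_i(T)=o(T^\alpha)$ for every instance, every suboptimal $i$, and every $\alpha>0$. We impose this on index selection only, since learning to act can be arbitrarily slow (Devroye, 1982).

**The price of an environment.** Fix an index and let $b:=\max_{g\in\mathcal G}g^\star$. A *design* is a Markov kernel $p=(p_c)$ from contexts to actions, with mean reward $V(p):=\mathbb E\,p_C(f_C)$. A *policy* $\pi$ is a deterministic design. For a level $m\in(\mu,b)$, define
$$\mathcal K(p):=\inf\Big\{\mathrm{KL}(P\|Q)+\mathbb E\,\mathrm{kl}_{p_C}(f_C,h_C)\ :\ \int h_c^\star\,Q(\mathrm dc)>m\Big\},$$
$$\kappa(m):=\inf_p\frac{m-V(p)}{\mathcal K(p)}.\tag{1}$$
The first infimum runs over environments $(Q,h)$, which we call *alternatives*. It is finite, because one may move most of the mass to a $P$-null point whose profile has maximum $b$.

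**Theorem 1.** *Under Assumption (G), let $i$ be a suboptimal index with $\mu^\star<b_i$. Every consistent strategy satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal L_i(T)}{\log T}\geqslant\kappa_i(\mu^\star).$$

The proof is in Appendix A. The condition $\mu^\star<b_i$ says only that $\mathcal G_i$ does not exclude in advance that index $i$ beats the others.

## 4 Proposed Method and Regret Guarantee

The method discards an index by refuting each policy in a slowly growing list. An optimal environment is protected once a single good policy has entered its list. The time at which this happens is unknown, but it is finite.

### 4.1 Tests

For each index, fix a dense sequence $x_1,x_2,\ldots$ of actions and write $\mathfrak X^n:=\{x_1,\ldots,x_n\}$. Fix also a countable algebra generating the Borel sets of $\mathfrak C$. A function of the context is *simple* if it takes finitely many values, each on a set of this algebra. Simple policies are required to take values in some $\mathfrak X^n$. We write $\mathbb E_{\nu,g}$ for the expectation when $X\sim\nu$ and $R$ is Bernoulli with mean $g(X)$.

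A *test* $\tau$ of order $n$ consists of a rational level $\ell$, a simple design $p$ with rational weights on $\mathfrak X^n$, and between $1$ and $n$ bets. A *bet* is a function $e(c,a,x,r)$, with $a,x\in\mathfrak X^n$ and $r\in\{0,1\}$, that is simple in $c$ and has positive rational values. It is extended to all $a\in\mathfrak X$ by replacing $a$ with its first nearest point in $\mathfrak X^n$. For some $\lambda\geqslant0$, it must satisfy
$$\mathbb E_{p_c,h}\,e(c,a,X,R)\leqslant 1+\lambda(\ell-h(a))\qquad\text{for all }c\in\mathfrak C,\ a\in\mathfrak X,\ h\in\mathcal G.\tag{2}$$
There are countably many tests.

Let $(C,X,R)$ be a visit made with the design of $\tau$, and put $e_\pi:=e(C,\pi(C),X,R)$. By (2),
$$V(\pi)\geqslant\ell\quad\Longrightarrow\quad\mathbb E\,e_\pi\leqslant1.\tag{3}$$
We write $V(\tau):=V(p)$ and define the growth rates
$$\Gamma(\tau,\pi):=\max_{e\text{ bet of }\tau}\mathbb E\log e_\pi,\qquad\Gamma(\tau):=\inf_\pi\Gamma(\tau,\pi).$$
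The next result, proved in Appendix D, shows that this countable family is rich enough.

**Proposition 1.** *For every environment and every $m>\mu$, there is a test $\tau$ with level smaller than $m$ and $\Gamma(\tau)>0$. If $m<b$, then $\kappa(m)<\infty$, and for every $\kappa'>\kappa(m)$ the test can be chosen so that $m-V(\tau)<\kappa'\,\Gamma(\tau)$.*

### 4.2 The Meta-Audit selection rule

For each index, enumerate the tests and the simple policies, starting the latter with the constant policy $x_1$. For $k\geqslant3$, set
$$n_k:=\lfloor\log k\rfloor,\qquad\varepsilon_k:=k^{-1/8},\qquad L_k:=k+\log k,\qquad T_k:=\lceil e^{k^2/2-k}\rceil.$$
Let $\Pi_{i,k}$ contain those of the first $k$ policies with values in $\mathfrak X_i^{n_k}$. Let $\mathcal T_{i,k}$ contain those of the first $k$ tests whose order is at most $n_k$ and whose bets satisfy $|\log e|\leqslant n_k$.

To *survey* an index in epoch $k$ is to visit it with actions drawn uniformly from $\mathfrak X_i^{n_k}$. Importance weighting of these visits gives unbiased estimates of $V(\pi)$, $V(\tau)$ and $\mathbb E\log e_\pi$ for all listed policies, tests and bets. We denote the resulting estimates by hats, and put
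$$\underline\Gamma(\tau):=\min_{\pi\in\Pi_{i,k}}\widehat\Gamma(\tau,\pi)-2\varepsilon_k.$$
Each index comes with an arbitrary agent, which sees only the rounds that it plays. Ties are broken by a fixed rule.

> **Meta-Audit.** In each epoch $k=3,4,\ldots$:
>
> 1. *Pilot.* Survey every index for $\lceil\sqrt k\rceil$ rounds. Let the leader $\hat\imath$ and the policy $\hat\pi\in\Pi_{\hat\imath,k}$ maximize $\widehat V$ over all indices and listed policies. Set $\hat m:=\widehat V(\hat\pi)-2\varepsilon_k$.
> 2. *Confirmation.* Confirm $\hat m$ if the previous delegation went to $\hat\imath$ and had average reward at least $\hat m$. Otherwise, play $\hat\pi$ at $\hat\imath$ for $k^2$ rounds, and confirm $\hat m$ if the average reward is at least $\hat m$.
> 3. *Audit.* If $\hat m$ is confirmed, treat each $i\neq\hat\imath$ as follows. Call $\tau\in\mathcal T_{i,k}$ eligible if its level is at most $\hat m$ and $\underline\Gamma(\tau)\geqslant\varepsilon_k$. If there are eligible tests, take one minimizing $(\hat m-\widehat V(\tau))/\underline\Gamma(\tau)$ and play its design for $\lceil L_k/\underline\Gamma(\tau)\rceil$ rounds. Reject $i$ if, for every $\pi\in\Pi_{i,k}$, some bet has $\sum\log e_\pi\geqslant L_k$ over these rounds.
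> 4. *Playoff.* Let $S_k$ be the set of indices not rejected in this epoch, and let $U_k$ be the union of the $S_j$ over the epochs $j\in[\sqrt k,k]$. If $U_k$ is a singleton, let $i_k$ be its element. Otherwise, survey each member for $k^3$ rounds and let $i_k\in U_k$ maximize $\max_\pi\widehat V(\pi)$.
> 5. *Delegation.* Let agent $i_k$ play for $T_k$ rounds.

**Theorem 2.** *Under Assumption (G), Meta-Audit has the following properties for all agents and every instance.*

*(a) For every suboptimal $i$, $\mathbb E\,\mathcal L_i(T)=O(\log T)$, so the strategy is consistent. If $\mu^\star<b_i$, then*
$$\lim_{T\to\infty}\frac{\mathbb E\,\mathcal L_i(T)}{\log T}=\kappa_i(\mu^\star).$$

*(b) The agents play all but $O(\log^2T)$ of the first $T$ rounds. Suppose that $\mathcal I^\star=\{i^\star\}$ and that agent $i^\star$, run alone for $n$ rounds, has expected regret $B(n)=O(n/\log n)$. Then $\mathbb E\,\mathcal L_{i^\star}(T)\leqslant B(T)+o(\log T)$.*

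**Proof** Call a sequence *negligible* if it is $O(k^{-r})$ for every $r$. Throughout, $k$ exceeds a threshold depending on the instance. The first four phases of epoch $k$ always last $O(k^3)$ rounds.

*Step 1: accuracy of the pilot.* The pilot estimates $O(k^3)$ expectations by averages of independent terms bounded in absolute value by $\log^2k$. Let $\mathcal E_k$ be the event that all errors are at most $\varepsilon_k$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E_k^c)\leqslant O(k^3)\exp\big(-k^{1/4}/(2\log^4k)\big),$$
which is negligible.

Since $\mathcal G_i$ is equicontinuous, each index has nearly optimal Borel policies with values in some $\mathfrak X_i^n$. These can be made simple by a change on a set of small probability. Hence $\xi_k:=\max_i\big(\mu_i-\max_{\pi\in\Pi_{i,k}}V(\pi)\big)$ tends to $0$. On $\mathcal E_k$, the leader is therefore optimal, and
$$\mu^\star-\xi_k-3\varepsilon_k\leqslant\hat m\leqslant V(\hat\pi)-\varepsilon_k\leqslant\mu^\star-\varepsilon_k,\tag{4}$$
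$$\Gamma(\tau)-3\varepsilon_k\leqslant\underline\Gamma(\tau)\leqslant\min_{\pi\in\Pi_{i,k}}\Gamma(\tau,\pi)-\varepsilon_k.\tag{5}$$
By (4) and Hoeffding's inequality, confirmation fails with negligible probability.

*Step 2: cost of an audit.* Fix a suboptimal $i$. Proposition 1 gives a test $\tau^\circ$ with level below $\mu^\star$ and a finite $\kappa'$ such that $\mu^\star-V(\tau^\circ)<\kappa'\Gamma(\tau^\circ)$. If $\mu^\star<b_i$, any $\kappa'>\kappa_i(\mu^\star)$ is possible.

Condition on a pilot in $\mathcal E_k$. By (4) and (5), the test $\tau^\circ$ is eligible. Since $\mu^\star-V(\tau)\geqslant\Delta_i$ for every test, we also have
$$\hat m-\widehat V(\tau)=(1+o(1))(\mu^\star-V(\tau))$$
uniformly over $\mathcal T_{i,k}$. The expected loss of the selected test $\tau$ is thus
$$\Big\lceil\frac{L_k}{\underline\Gamma(\tau)}\Big\rceil(\mu^\star-V(\tau))\leqslant1+(1+o(1))\,L_k\,\frac{\mu^\star-V(\tau^\circ)}{\Gamma(\tau^\circ)-3\varepsilon_k}\leqslant\kappa'k.$$

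The audit lasts at least $k/\log k$ rounds, because $\underline\Gamma(\tau)\leqslant\log k$. By (5), each listed policy has a bet with $\mathbb E\log e_\pi\geqslant\underline\Gamma(\tau)+\varepsilon_k$. By Hoeffding's inequality, the audit fails to reject $i$ with probability at most $k\exp(-k^{3/4}/(2\log^3k))$.

Consequently $\mathbb P(i\in S_k)$ is negligible, and so is $\mathbb P(i\in U_k)$. The expected loss at $i$ during the first four phases of epoch $k$ is at most
$$\kappa'k+O(\sqrt k).\tag{6}$$

*Step 3: wrong delegations.* Fix an optimal $i^\star$, a simple policy $\pi^\circ$ of that index, and $\delta>0$ such that $V(\pi^\circ)\geqslant\mu_i+\delta$ for all suboptimal $i$. Let $F_j$ be the event that the delegation of epoch $j-1$ has average reward at least $\mu_{i_{j-1}}+\delta$. The Azuma–Hoeffding inequality gives $\mathbb P(F_j)\leqslant\exp(-2\delta^2T_{j-1})$.

Take $j$ large, so that $\pi^\circ\in\Pi_{i^\star,j}$. Condition on a history up to the end of the pilot of epoch $j$, outside $F_j$. For $S_j$ to miss $\mathcal I^\star$, the leader must be suboptimal, $\hat m$ must be confirmed, and $i^\star$ must be rejected. Given a suboptimal leader, there are two cases.

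- If $\hat m>V(\pi^\circ)$, the previous delegation does not confirm $\hat m$. The $j^2$ fresh rounds confirm it with probability at most $e^{-2\delta^2j^2}\leqslant e^{-j}$.
- If $\hat m\leqslant V(\pi^\circ)$, then (3) applies to $\pi^\circ$ and every eligible test. Markov's inequality for the product of the $e_{\pi^\circ}$, with a union bound over bets, shows that $i^\star$ is rejected with probability at most $n_je^{-L_j}\leqslant e^{-j}$.

We multiply these conditional bounds and use $\sum_{\sqrt k\leqslant j\leqslant k}j\geqslant(k^2-\sqrt k)/2$. Since $T_{j-1}\geqslant e^{k/3}$ for $j\geqslant\sqrt k$, we obtain
$$\mathbb P(U_k\cap\mathcal I^\star=\varnothing)\leqslant e^{-(k^2-\sqrt k)/2}+k\exp(-2\delta^2e^{k/3}).$$
If $U_k$ meets $\mathcal I^\star$ and $\xi_k<\delta/3$, a suboptimal index wins the playoff only if some estimate errs by more than $\delta/3$. By Hoeffding's inequality, this has probability at most $e^{-k^2}$. Therefore
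$$\sum_kT_k\,\mathbb P(i_k\notin\mathcal I^\star)<\infty.\tag{7}$$

*Step 4: summing over epochs.* Let $\bar k$ be the first $k$ with $T_k\geqslant T$. Round $T$ occurs no later than epoch $\bar k$, and $\bar k^2/2\sim\log T$. By (6) and (7),
$$\mathbb E\,\mathcal L_i(T)\leqslant(\kappa'+o(1))\log T.$$
Together with Theorem 1, this proves (a). The number of undelegated rounds is $O(\bar k^4)=O(\log^2T)$.

It remains to prove the last claim of (b). The interaction of agent $i^\star$ can be generated in advance on its own clock. Its delegated rounds therefore cost at most $B(T)$ in expectation. By Steps 1 and 2, a playoff or an audit of $i^\star$ has negligible probability.

On $\mathcal E_k\cap\{i_{k-1}=i^\star\}$, inequality (4) shows that confirmation rounds are played only if the previous delegation averaged less than $\mu^\star-\varepsilon_k$. At index $i^\star$, the reward plus the regret of a round has conditional mean $\mu^\star$. Hence, outside an event of negligible probability given by the Azuma–Hoeffding inequality, the agent must have had regret at least $\varepsilon_kT_{k-1}/2$ within its first $2T_{k-1}$ rounds. By Markov's inequality, this has probability $O(k^{1/8-2})$.

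The expected number of undelegated rounds at $i^\star$ in epoch $k$ is thus $O(\sqrt k)$. Their total is $O(\bar k^{3/2})=o(\log T)$. ∎

When the hypotheses of both parts hold, we obtain
$$\mathbb E\,\mathcal R(T)\leqslant B(T)+\Big(\sum_{i\neq i^\star}\kappa_i(\mu^\star)+o(1)\Big)\log T.$$
The first term is the actual regret of the best environment's agent, which the meta-learner need not know. By Theorem 1, no consistent strategy pays less than the second term in the other environments.

## 5 Evaluating the Price

Fix an environment and a level $m\in(\mu,b)$, and write $\Delta:=m-\mu$.

### 5.1 Nonatomic contexts and the decision-estimation coefficient

Without contexts, an alternative must lift some action above $m$. With nonatomic contexts, it may instead make a large change on a small set of contexts. Its gain in value and its divergence both scale with the mass of that set. What matters at each context is then the rate of exchange between value and information.

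For $t>0$ and $0\leqslant\lambda<1/(b-m)$, define
$$w_\lambda(y):=1+\lambda(m-y),\qquad\psi(y):=m-t\log w_\lambda(y).$$
We compare the following two games, in which $\nu$ ranges over distributions on actions:
$$D_{t,\lambda}(g):=\inf_\nu\sup_{h\in\mathcal G}\big\{\psi(h^\star)-\nu(g)-t\,\mathrm{kl}_\nu(g,h)\big\},$$
$$\mathrm{dec}_\gamma(g):=\inf_\nu\sup_{h\in\mathcal G}\big\{h^\star-\nu(g)-\gamma\,\mathrm{kl}_\nu(g,h)\big\}.$$
The second is the DEC at the reference profile $g$, in a version that uses the Kullback–Leibler divergence and has $\nu(g)$ in place of $\nu(h)$. The latter change is minor: Pinsker's inequality gives $|\nu(h)-\nu(g)|\leqslant\gamma\,\mathrm{kl}_\nu(g,h)+1/(8\gamma)$.

**Theorem 3.** *If $P$ is nonatomic, then for every $t>0$,*
$$\kappa(m)<t\quad\Longleftrightarrow\quad\mathbb E\,D_{t,\lambda}(f_C)<0\ \text{ for some }\lambda\in[0,1/(b-m)).\tag{8}$$
*Moreover,*
$$\inf\big\{\gamma>0:\mathbb E\,\mathrm{dec}_\gamma(f_C)<\Delta\big\}\ \leqslant\ \kappa(m)\ \leqslant\ 2\inf\Big\{\gamma>0:\mathbb E\,\mathrm{dec}_\gamma(f_C)+\frac1\gamma<\frac\Delta2\Big\}.\tag{9}$$
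*The upper bound in (9) holds for every $P$.*

The proofs for this section are in Appendix C. Any bound on the DEC of $\mathcal G$ now bounds the price, as in the next result.

**Corollary 1.** *Let $P$ be arbitrary. If $\mathcal G$ has affine dimension $d$, then $\kappa(m)\leqslant(d+8)/(2\Delta)$. If some set of $N$ actions contains a $(\Delta/4)$-optimal action for every $h\in\mathcal G$, then $\kappa(m)\leqslant(N+8)/\Delta$. In particular, $\kappa(m)$ is always finite.*

For $M$ actions and a finite well-specified class $\Theta$, Theorem 6 of Arsenyan and Dalalyan (2026) with failure probability $1/T$ charges a suboptimal index an amount of order $M\log^2T\,\log(|\Theta|T)/\Delta$. Their bound is nonasymptotic. Asymptotically, Meta-Audit pays at most $(M+8)\log T/(2\Delta)$ and needs no class. In kernel models, their charge involves the information gain of the joint action-context space, whereas Corollary 1 involves only the actions.

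### 5.2 Finitely many unstructured actions

Let $\mathcal G=[0,1]^M$. For $0\leqslant u<v\leqslant1$, put
$$\rho(u,v):=\sup_{v\leqslant y\leqslant1}\frac{y-v}{\mathrm{kl}(u,y)},$$
which is at most $1/(8(v-u))$ by Pinsker's inequality. Define
$$\sigma^2:=\mu(1-\mu),\qquad H:=\mathbb E\sum_{x:\,f_C(x)<f_C^\star}\big(f_C^\star-f_C(x)\big)\,\rho\big(f_C(x),f_C^\star\big).$$

**Theorem 4.** *Suppose that $0<\mu<1$ and that $f_C$ almost surely has a unique best action. If $P$ is a point mass, then $\lim_{m\downarrow\mu}\Delta\,\kappa(m)=2\sigma^2$. If $P$ is nonatomic, then*
$$\lim_{m\downarrow\mu}\Delta\,\kappa(m)=\frac12\Big(\sigma+\sqrt{\sigma^2+2H}\Big)^2.$$

The design used in the proof gives an inferior action $x$ a weight proportional to $\Delta\,\rho(f_c(x),f_c^\star)$. This is a Bernoulli form of inverse gap weighting.

As an illustration, let $f_c=(1/2,0,\ldots,0)$ for every $c$. If the context is constant, the price is asymptotic to $1/(2\Delta)$ for every $M$. Suppose instead that the context is uniform on $[0,1]$. Taking $y=3/4$ gives $\rho(0,1/2)>0.18$, so the limit in Theorem 4 is at least $1/2+0.09(M-1)$. The context has no effect on the rewards, yet the small-gap price is multiplied by at least $1+0.18(M-1)$. The learner must rule out that some worthless action is excellent on a fraction of order $\Delta$ of the contexts.

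## Conclusion

A meta-learner needs neither a model of the contexts nor regret bounds for its agents in order to discard suboptimal environments at logarithmic cost. The optimal constant is (1), and Meta-Audit attains it. For nonatomic contexts, this constant is given by the game (8) and is controlled on both sides by the DEC of the single-context problem. A model of the contexts is needed to bound the time at which this regime begins. We have not determined the best such bound.

## Appendix A. Proof of Theorem 1

We use the following smoothing property.

**(S)** For $\eta\in(0,1)$, the function $(u,v)\mapsto\mathrm{kl}(u,(1-\eta)v+\eta u)$ is continuous on $[0,1]^2$. By convexity, it is at most $\mathrm{kl}(u,v)$.

Let $m=\mu^\star$ and $n_T:=\mathbb EN_i(T)$. The index is chosen before the context is drawn. Hence the expected occupation measure of $(C_t,X_t)$ over the visits to $i$ equals $n_T\,P\otimes p^T$ for some design $p^T$. Thus
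$$\mathbb E\,\mathcal L_i(T)=n_T\big(m-V(p^T)\big)\geqslant n_T\Delta_i.$$

We may assume that the lower limit in the theorem is finite. Take a subsequence attaining it along which $n_T/\log T\to\bar n$ and, by tightness, $P\otimes p^T\to P\otimes p$ weakly for some design $p$. Since the first marginal is fixed, this convergence extends to bounded Borel integrands that are continuous in the action. Indeed, viewed as maps into $C(\mathfrak X)$, such integrands are $L^1(P)$ limits of bounded continuous maps. In particular, $V(p^T)\to V(p)$.

Let $(Q,h)$ be an alternative whose objective in $\mathcal K(p)$ is finite. For small $\eta$, the pair $(Q,h')$ with $h':=(1-\eta)h+\eta f$ is still an alternative. Let $\mathbb E'$ refer to the instance in which it replaces environment $i$. There, $i$ is the only optimal index. The chain rule and data processing, in the form used by Garivier et al. (2019), give
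$$n_T\Big(\mathrm{KL}(P\|Q)+\mathbb E\,\mathrm{kl}_{p^T_C}(f_C,h'_C)\Big)\geqslant\mathrm{kl}\Big(\frac{n_T}T,\frac{\mathbb E'N_i(T)}T\Big)\geqslant\Big(1-\frac{n_T}T\Big)\log\frac T{T-\mathbb E'N_i(T)}-\log2.$$
By consistency, the right side is at least $(1-o(1))\log T$. Passing to the limit with (S) yields
$$\bar n\big(\mathrm{KL}(P\|Q)+\mathbb E\,\mathrm{kl}_{p_C}(f_C,h_C)\big)\geqslant1.$$
Hence $\bar n\,\mathcal K(p)\geqslant1$, and the lower limit $\bar n(m-V(p))$ is at least $\kappa(m)$. ∎

## Appendix B. A Dual Formula for the Information

Adjoin an isolated symbol $\star$ to the actions, with $h(\star):=h^\star$. For $a\in\mathfrak X\cup\{\star\}$ and a distribution $\nu$ on $\mathfrak X$, define
$$J_\lambda(g,\nu,a):=\inf_{h\in\mathcal G}\big\{\mathrm{kl}_\nu(g,h)+\log w_\lambda(h(a))\big\}.$$

**Lemma 1.** *On the region where $\lambda\geqslant0$ and $w_\lambda(b)>0$, the function $J$ is jointly continuous in $(m,\lambda,g,\nu,a)$, with the weak topology on $\nu$. The infimum may be restricted to the profiles $(1-\eta)h_j+\eta g$, where $\eta\in(0,1)$ is rational and $(h_j)$ is a fixed dense sequence in $\mathcal G$.*

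**Proof** Let $J^\eta$ be the infimum over the profiles $(1-\eta)h+\eta g$, with $h\in\mathcal G$. By (S), it is the minimum over a compact set of a jointly continuous function. Thus $J^\eta$ is continuous and can be computed along $(h_j)$. Again by (S),
$$J\leqslant J^\eta\leqslant J+\lambda\eta/w_\lambda(b).$$
Let $\eta\to0$. ∎

**Lemma 2.** *Let $p$ be a design.*

*(a) For every policy $\pi$ and every $\theta\in(0,1)$, there is $\lambda\in[0,\theta/(b-m)]$ such that $\mathbb E\,J_\lambda(f_C,p_C,\pi(C))\geqslant\theta\,\mathcal K(p)$.*

*(b) We have $\mathcal K(p)\geqslant\sup_{0\leqslant\lambda<1/(b-m)}\mathbb E\,J_\lambda(f_C,p_C,\star)$, with equality if $P$ is nonatomic.*

**Proof** Every alternative satisfies $\int w_\lambda(h_c^\star)\,Q(\mathrm dc)\leqslant1$. The Donsker–Varadhan inequality then gives $\mathrm{KL}(P\|Q)\geqslant\mathbb E\log w_\lambda(h_C^\star)$, which proves the inequality in (b).

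We now prove (a), both for policies and, when $P$ is nonatomic, for $\pi\equiv\star$. The latter case gives the equality in (b) as $\theta\to1$.

*Step 1: unnormalized alternatives.* Consider triples $(q,h,s)$. Here $q$ is a Borel function of the context bounded away from $0$ and $\infty$, $h$ is a Borel map into $\mathcal G$ with $\mathbb E\,\mathrm{kl}_{p_C}(f_C,h_C)<\infty$, and $s\geqslant0$. Set
$$A:=\mathbb E\big[q-1-\log q+\mathrm{kl}_{p_C}(f_C,h_C)\big]+s\geqslant0,$$
$$G:=\mathbb E\big[q\,\big(h_C(\pi(C))-m\big)\big]+s(b-m).$$
Choose a point $c_0$ with $P(\{c_0\})=0$ and give it a profile with maximum $b$. Put $Z:=\mathbb Eq+s$ and $Q:=(qP+s\delta_{c_0})/Z$. If $G>0$, this defines an alternative, and
$$\mathrm{KL}(P\|Q)=\log Z-\mathbb E\log q\leqslant Z-1-\mathbb E\log q.$$
Hence $G>0$ implies $A\geqslant\mathcal K(p)$.

*Step 2: convexity.* Let $\mathcal A\subset\mathbb R^2$ be the set of pairs $(A',G)$ with $A'\geqslant A$, over all triples. We claim that $\mathcal A$ is convex.

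For a policy, use the variables $(q,qh,s)$. They range over a convex set because $\mathcal G$ is convex. In these variables $G$ is affine. Also $A$ is convex, since at each context
$$-\log q+\mathrm{kl}_\nu(f,h)=\int\Big(f\log\frac f{qh}+(1-f)\log\frac{1-f}{q-qh}\Big)\mathrm d\nu.$$

For $\pi\equiv\star$, use Lyapunov's theorem: if $P$ is nonatomic, $\zeta$ is an integrable $\mathbb R^2$-valued function, and $\alpha\in[0,1]$, then $\int_S\zeta\,\mathrm dP=\alpha\int\zeta\,\mathrm dP$ for some Borel set $S$. Apply it to the difference between the integrands of $(A,G)$ for two triples. Use the first pair $(q,h)$ on $S$, the second outside $S$, and the corresponding average of the two values of $s$. This realizes the convex combination with weight $\alpha$.

*Step 3: separation.* By Step 1, the convex set $\mathcal A$ misses the open quadrant $\{A<\mathcal K(p),\,G>0\}$. Hence there are $\alpha,\beta\geqslant0$, not both zero, with $\alpha A-\beta G\geqslant\alpha\mathcal K(p)$ for all triples. Some triple has $G>0$, so $\alpha>0$. Letting $s\to\infty$ gives $\beta/\alpha\leqslant1/(b-m)$.

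Put $\lambda:=\theta\beta/\alpha$. Since $A\geqslant0$, all triples satisfy $A-\lambda G\geqslant\theta\mathcal K(p)$. For $s=0$ and $q(c)=1/w_\lambda(h_c(\pi(c)))$, this reads
$$\mathbb E\big[\mathrm{kl}_{p_C}(f_C,h_C)+\log w_\lambda\big(h_C(\pi(C))\big)\big]\geqslant\theta\,\mathcal K(p).$$
At each $c$, take for $h_c$ the first $\epsilon$-minimizer in the countable family of Lemma 1. Then let $\epsilon\to0$. ∎

## Appendix C. Proofs of the Results on the Price

### C.1 Proof of Theorem 3

By (1) and Lemma 2(b), $\kappa(m)<t$ holds if and only if, for some $\lambda$ and some design $p$,
$$\mathbb E\big[m-p_C(f_C)-tJ_\lambda(f_C,p_C,\star)\big]<0.$$
The integrand is continuous in $p_C$. It can therefore be minimized context by context, over a countable dense set of distributions. Its infimum is $D_{t,\lambda}(f_C)$, which proves (8). The implication from right to left holds for every $P$.

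*Lower bound in (9).* Suppose that $\mathbb E\,D_{t,\lambda}(f_C)<0$, and let $s:=t\lambda$. The inequality $\log(1+z)\leqslant z$ gives $\psi(y)\geqslant m+s(y-m)$. Taking $h=g$ shows that $D_{t,\lambda}(g)\geqslant(1-s)(m-g^\star)$. Taking expectations, we get $s>1$.

Given $\nu$, let $\nu':=\nu/s+(1-1/s)\delta_x$, where $g(x)=g^\star$. For every $h$,
$$h^\star-\nu'(g)-t\,\mathrm{kl}_{\nu'}(g,h)\leqslant\frac1s\big[\psi(h^\star)-\nu(g)-t\,\mathrm{kl}_\nu(g,h)\big]+\Big(1-\frac1s\Big)(m-g^\star).$$
Hence
$$\mathbb E\,\mathrm{dec}_t(f_C)\leqslant\frac1s\,\mathbb E\,D_{t,\lambda}(f_C)+\Big(1-\frac1s\Big)\Delta<\Delta.$$
By (8), this holds for every $t>\kappa(m)$.

*Upper bound in (9).* Suppose that $\mathbb E\,\mathrm{dec}_\gamma(f_C)+1/\gamma<\Delta/2$. Since $\mathrm{dec}_\gamma\geqslant0$, we have $\gamma>2$. Take $t=2\gamma$ and $\lambda=1/\gamma$. The inequality $-\log(1-z)\leqslant z+z^2$, valid for $|z|\leqslant1/2$, gives $\psi(y)\leqslant2y-m+2/\gamma$. As $\nu(g)\leqslant g^\star$,
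$$D_{t,\lambda}(g)\leqslant2\,\mathrm{dec}_\gamma(g)+g^\star-m+2/\gamma.$$
At $g=f_C$, the right side has negative expectation. Thus $\kappa(m)<2\gamma$. ∎

### C.2 Proof of Corollary 1

We use the design of Foster et al. (2020). Let $\phi=(\phi_1,\ldots,\phi_d)$ be a basis of the span of $\mathcal G-\mathcal G$, and put $\Sigma_\nu:=\int\phi\phi^\top\mathrm d\nu$. Let $\nu$ maximize $\nu(g)+(8\gamma)^{-1}\log\det\Sigma_\nu$. Differentiating in the direction of $\delta_a$ gives
$$g(a)+\frac{\phi(a)^\top\Sigma_\nu^{-1}\phi(a)}{8\gamma}\leqslant\nu(g)+\frac d{8\gamma}.$$
For $h=g+u^\top\phi$ in $\mathcal G$, the inequalities of Young and Pinsker give
$$h(a)-g(a)-\frac{\phi(a)^\top\Sigma_\nu^{-1}\phi(a)}{8\gamma}\leqslant2\gamma\,u^\top\Sigma_\nu u\leqslant\gamma\,\mathrm{kl}_\nu(g,h).$$
Adding the two displays yields
$$\mathrm{dec}_\gamma(g)\leqslant d/(8\gamma).\tag{10}$$
Applying (10) to the restrictions of the profiles to the $N$ given actions yields $\mathrm{dec}_\gamma(g)\leqslant N/(8\gamma)+\Delta/4$. Both bounds now follow from (9). A finite $N$ exists by equicontinuity of $\mathcal G$. ∎

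### C.3 Proof of Theorem 4

*Point mass.* Let $P=\delta_c$, $g=f_c$ and $\nu=p_c$. Consider an alternative with $Q(\{c\})=1-s$ and $h_c^\star=h_c(x)=y$. Then $(1-s)y+s>m$. By data processing, its objective in $\mathcal K(p)$ is at least
$$\nu(x)\big[-\log(1-s)+\mathrm{kl}(g(x),y)\big]\geqslant\nu(x)\,\mathrm{kl}\big(g(x),(1-s)y+s\big)\geqslant\nu(x)\,\mathrm{kl}(g(x),m).$$
Raising a single coordinate just above $m$ approaches this bound. Hence $\mathcal K(p)=\min_x\nu(x)\,\mathrm{kl}(g(x),m)$, and
$$\kappa(m)=\sum_x\frac{m-g(x)}{\mathrm{kl}(g(x),m)}.$$
As $m\downarrow\mu$, the term of the best action is asymptotic to $2\sigma^2/\Delta$. The other terms stay bounded.

*Nonatomic contexts.* Fix $z,s>0$, and set $t=z/\Delta$ and $\lambda=s/t$. We claim that, as $\Delta\to0$,
$$t\,\mathbb E\,D_{t,\lambda}(f_C)\longrightarrow F_z(s):=(1-s)z+sH+s^2\sigma^2/2.\tag{11}$$
A Taylor expansion gives
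$$t\,\mathbb E\big[\psi(f_C^\star)-f_C^\star\big]\longrightarrow(1-s)z+s^2\,\mathrm{Var}(f_C^\star)/2.\tag{12}$$

In the supremum defining $D_{t,\lambda}(g)$, it suffices to move one coordinate of $g$ to a value $y\geqslant g^\star$. Moreover, $\psi'\to s$ uniformly on $[0,1]$. For any $0<s'<s<s''$, the quantity $t[D_{t,\lambda}(g)-\psi(g^\star)+g^\star]$ therefore eventually lies, for all $g$, between $A_t(g,s')$ and $A_t(g,s'')$, where
$$A_t(g,s):=\inf_\nu\Big\{t\big(g^\star-\nu(g)\big)+\max_x\sup_{y\geqslant g^\star}\big[ts(y-g^\star)-t^2\nu(x)\,\mathrm{kl}(g(x),y)\big]\Big\}.$$
Suppose that $g$ has the unique best action $x^\star$. We show that
$$A_t(g,s)\longrightarrow s\sum_{x\neq x^\star}(g^\star-g(x))\,\rho(g(x),g^\star)+\frac{s^2}2g^\star(1-g^\star).\tag{13}$$

For $x=x^\star$, the inner supremum equals $t^2\nu(x^\star)\,\varphi\big(s/(t\nu(x^\star))\big)$, where $\varphi$ is the log-Laplace transform of a centered Bernoulli variable with parameter $g^\star$. It is nonincreasing in $\nu(x^\star)$. It tends to $s^2g^\star(1-g^\star)/2$ when $t\to\infty$ and $\nu(x^\star)\to1$.

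For $x\neq x^\star$, the choice $\nu(x)=s\rho(g(x),g^\star)/t$ makes the inner supremum nonpositive. This proves the upper bound in (13).

Conversely, suppose that $t\nu(x)\leqslant s\rho(g(x),g^\star)-\epsilon$ along a sequence $t\to\infty$. A suitable fixed $y$ then makes the inner supremum diverge. So near-minimizers satisfy $\liminf t\nu(x)\geqslant s\rho(g(x),g^\star)$ for all $x\neq x^\star$. Together with $\nu(x^\star)\leqslant1$, this proves the lower bound in (13).

The function $A_t(g,s)$ is nonnegative and nondecreasing in $s$. For $s\geqslant1$, inequality (10) gives $A_t(g,s)\leqslant ts\,\mathrm{dec}_{t/s}(g)\leqslant s^2M/8$. We may thus integrate (13) by dominated convergence and let $s',s''\to s$. Adding (12) and using $\mathrm{Var}(f_C^\star)+\mathbb E[f_C^\star(1-f_C^\star)]=\sigma^2$ proves (11).

Let $z_0:=\frac12(\sigma+\sqrt{\sigma^2+2H})^2$, which is the larger root of $(z-H)^2=2\sigma^2z$. If $z>z_0$, then $F_z(s)<0$ at $s=(z-H)/\sigma^2$. By (8) and (11), $\kappa(m)<z/\Delta$ for small $\Delta$.

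If $0<z<z_0$, then $F_z>0$ on $[0,\infty)$. The left side of (11) is convex in $s$, since the payoff defining $D_{t,\lambda}$ is jointly convex in $(\lambda,\nu)$. The convergence in (11) is therefore locally uniform on $(0,\infty)$. Choose $s_1>1$ with $F_z(s_1)>F_z(1)$. For small $\Delta$, the left side of (11) is positive on $[1,s_1]$ and, by convexity, increasing beyond $s_1$. It is nonnegative for $s\leqslant1$, as seen in Appendix C.1. By (8), $\kappa(m)\geqslant z/\Delta$. ∎

## Appendix D. Proof of Proposition 1

We first construct a bet at a single context.

**Lemma 3.** *Let $\nu$ have finite support. Let $g\in\mathcal G$, $a\in\mathfrak X$, $\epsilon>0$, and $\lambda\geqslant0$ with $w_\lambda(b)>0$. There is a function $e(x,r)$ with positive rational values such that*
$$\mathbb E_{\nu,h}\,e\leqslant w_\lambda(h(a))\quad\text{for all }h\in\mathcal G,\qquad\mathbb E_{\nu,g}\log e>J_\lambda(g,\nu,a)-\epsilon.$$

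**Proof** Let $W_h$ be the probability mass function of $(X,R)$ under $(\nu,h)$. It is affine in $h$. By compactness and lower semicontinuity, some $\bar h$ attains $J_\lambda(g,\nu,a)$. This value is finite, so $W_{\bar h}>0$ wherever $W_g>0$.

Put $e_0:=w_\lambda(\bar h(a))\,W_g/W_{\bar h}$ on $\{W_g>0\}$, and $e_0:=0$ elsewhere. Then $\mathbb E_{\nu,g}\log e_0=J_\lambda(g,\nu,a)$.

Since $\mathcal G$ is convex, the derivative of the objective at $\bar h$ in the direction $h-\bar h$ is nonnegative:
$$-\sum_{W_g>0}\frac{W_gW_h}{W_{\bar h}}+\frac{w_\lambda(h(a))}{w_\lambda(\bar h(a))}\geqslant0.$$
This is the constraint $\mathbb E_{\nu,h}\,e_0\leqslant w_\lambda(h(a))$. The positive constant $w_\lambda(b)$ satisfies the same constraint. Take $(1-\eta)e_0+\eta\,w_\lambda(b)$ with $\eta$ small, and round its values down to nearby positive rationals. ∎

We now prove the proposition, starting with the case $m<b$. By Corollary 1, $\kappa(m)<\infty$. Given $\kappa'>\kappa(m)$, choose a design $p$, a number $\theta\in(0,1)$, and $\epsilon>0$ such that
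$$m-V(p)+2\epsilon<\kappa'\big(\theta\mathcal K(p)-3\epsilon\big).\tag{14}$$

*Step 1: discretization.* The space of distributions on $\mathfrak X$ is compact, and those with rational weights on some $\mathfrak X^n$ are dense in it. By Lemma 1, $J$ is uniformly continuous on compact sets. Also, $\mathcal G$ is equicontinuous.

We can therefore choose levels $m'<\ell<m$ with $\ell$ rational, a finite set $\Lambda\subset[0,\theta/(b-m)]$, an integer $n\geqslant|\Lambda|$, and a finite-valued design $p'$ with rational weights on $\mathfrak X^n$, with the properties below. We write $a'$ for the first nearest point to $a$ in $\mathfrak X^n$, and $J'$ for $J$ at level $m'$.

1. $\lambda'(b-m')<1$ for all $\lambda'\in\Lambda$, and $V(p')\geqslant V(p)-\epsilon$.
2. $|h(a)-h(a')|\leqslant\ell-m'$ for all $h\in\mathcal G$ and $a\in\mathfrak X$.
3. For every $\lambda\in[0,\theta/(b-m)]$, some $\lambda'\in\Lambda$ satisfies $J'_{\lambda'}(g,p'_c,a')\geqslant J_\lambda(g,p_c,a)-\epsilon$ for all $g$, $c$ and $a$.

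*Step 2: choice of the bets.* Fix $\lambda'\in\Lambda$, a value $\nu$ of $p'$, and $a'\in\mathfrak X^n$. For each $g$, apply Lemma 3 at level $m'$. By continuity, the strict inequality in that lemma persists in a neighbourhood of $g$. Since $\mathcal G$ is compact, a finite list of functions $e$ serves all $g$.

At each context with $p'_c=\nu$, let $e_{\lambda'}(c,a',\cdot,\cdot)$ be the first function of this list that serves $f_c$. By property 2, $e_{\lambda'}$ satisfies (2) at level $\ell$ for the design $p'$. By property 3 and Lemma 2(a), for every policy $\pi$, one of these bets has
$$\mathbb E\log e_\pi\geqslant\theta\mathcal K(p)-2\epsilon.$$

*Step 3: passing to simple functions.* The map sending $c$ to the design and all the bets at $c$ is Borel and takes finitely many values. It agrees, outside a set of arbitrarily small probability, with a simple map into the same finite set of values. This replacement preserves (2). The finitely many payoffs have bounded logarithms, so we can ensure that $V$ and all the expectations $\mathbb E\log e_\pi$ change by at most $\epsilon$, uniformly in $\pi$.

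The result is a test $\tau$ with level $\ell<m$, with $V(\tau)\geqslant V(p)-2\epsilon$ and $\Gamma(\tau)\geqslant\theta\mathcal K(p)-3\epsilon$. By (14), $\Gamma(\tau)>0$ and $m-V(\tau)<\kappa'\Gamma(\tau)$.

Finally, let $m\geqslant b$. If $\mu<b$, apply the case just proved at any level in $(\mu,b)$. If $\mu=b<m$, take a rational level $\ell\in(b,m)$, the design $\delta_{x_1}$, and a constant rational bet in $(1,1+\ell-b]$. This bet satisfies (2) with $\lambda=1$ and has a positive growth rate. ∎
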